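# Rank2State: Counting Latent Meta-States in Nearly Low-Rank Single-Cell Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for barcoded single-cell data approximate the parent-to-descendant transition by a kernel of rank $r$, and a good fit is often read as evidence for latent meta-states. We ask how many meta-states this reading requires when the fit is accurate but not exact. Suppose the fit has $L^1$ error $\tau$. We show that, as $r\to\infty$, the worst-case error of the best model with $k$ meta-states converges to a single value $\psi(\tau)$ throughout the range $r^{1/2+\delta}\le\log k=o(r)$. The value is given by a one-dimensional variational problem, and $\psi(\tau)\sim0.214\ldots/\log(1/\tau)$. Thus a residual of a few parts per million can force an error of several percent on every subexponential latent-state model. The proof rests on a central limit theorem with no distributional assumptions: every real matrix of rank $r$ can be cut into $\exp(r^{1/2+o(1)})$ blocks within which its entries are approximately Gaussian.

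## 1 Introduction

Lineage barcodes pair the expression profile $X$ of an early cell with the profile $X'$ of a descendant. The Cell2State method (Anonymous, n.d.) compresses such pairs by truncating the singular value decomposition of a whitened transition operator. Its analysis assumes that the operator has rank $r$, and its biological interpretation uses the latent-state model

$$p(x'|x)=\sum_z p(x'|z)\,p_Z(z|x),$$

in which each meta-state $z$ stands for a cell type.

A latent-state model has low rank, but the converse is delicate. A truncated decomposition may take negative values, and the discarded residual is what restores positivity. It is natural to hope that a tiny residual has a tiny effect on the quality of the best latent-state model. We determine its actual effect. Earlier work is reviewed in **Appendix A**.

Our results are as follows:

- We prove that every real kernel of rank $r$ is approximately Gaussian on each of $\exp(r^{1/2+o(1)})$ rectangles, on average and under any product distribution (Theorem 1).
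- We compute the limiting worst-case error of latent-state models. It has a plateau: going from $\exp(r^{1/2+\delta})$ to $\exp(o(r))$ meta-states brings no improvement. For small residuals both exponents are optimal (Theorem 2).
- We find the height of the plateau for small $\tau$, including the leading constant. It decays only logarithmically in the residual (Theorem 3).

## 2 Nearly Low-Rank Branching Model for Single-Cell Dynamics

Let $p(x'|x)$ be the expected density of descendants at $x'$ of a parent at $x$, and let $\pi$ be the density of parents. The state spaces are arbitrary $\sigma$-finite measure spaces.

**Definition 1.** *The transition law $P$ is $\pi(x)p(x'|x)$, normalized to have mass one.*

A function has *rank* at most $r$ if it is a sum of $r$ products of an integrable function of $x$ and an integrable function of $x'$. It has *nonnegative rank* at most $k$ if it is a sum of $k$ such products with nonnegative factors. The latter functions are the latent-state models with $k$ meta-states, where the weights are left unnormalized to allow for growth and death.

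**Definition 2.** *The rank-$r$ residual and the $k$-state error of $P$ are*

$$\mathrm{tail}_r(P)=\inf_{\operatorname{rank}M\le r}\|P-M\|_1,\qquad \mathrm{err}_k(P)=\inf_{\operatorname{rank}_+Q\le k}\|P-Q\|_1 .$$

We relax the exact rank assumption of Cell2State.

**Assumption 1.** $\mathrm{tail}_r(P)\le\tau$.

The spectrum can certify this assumption. If $\sigma_1\ge\sigma_2\ge\dots$ are the singular values of the whitened kernel $P/\sqrt{P_X\otimes P_{X'}}$, then Cauchy–Schwarz gives

$$\mathrm{tail}_r(P)\le\Big(\sum_{l>r}\sigma_l^2\Big)^{1/2}.\tag{1}$$

Our object of study is

$$\mathrm{Err}(r,k,\tau)=\sup\{\mathrm{err}_k(P):P\text{ satisfies Assumption 1}\}.$$

## 3 From Low-Dimensional Cell States To Latent Meta-States

### 3.1 Cutting a low-rank kernel into Gaussian blocks

A *rectangle* is the product of a set of parents and a set of descendants. We write $W_1$ for the Wasserstein distance and $\mathrm{sd}$ for standard deviation.

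**Theorem 1.** *Fix $\delta,\eta>0$ and let $r\ge r_0(\delta,\eta)$. Let $X,Y$ be independent and finitely valued, and let $f$ be a real function of rank at most $r$. Then the domain of $f$ has a partition into at most $\exp(r^{1/2+\delta})$ rectangles such that*

$$\mathbb E\,W_1\big(\mathrm{Law}(f(X,Y)\mid Z),\,N(m_Z,s_Z^2)\big)\le\eta\,\mathbb E s_Z+r^{-1}\mathrm{sd}(f).$$

*Here $Z$ is the rectangle containing $(X,Y)$, and $m_Z,s_Z$ are the conditional mean and standard deviation of $f$.*

We also show that, on the Gaussian blocks, exponential functions of $f$ are approximated by latent-state models with $\exp(O(\sqrt r))$ meta-states. This reduces our question to one about functions of a single Gaussian variable.

### 3.2 The scalar problem

Let $G\sim N(0,1)$, and write $\|F\|=\mathbb E|F(G)|$ for $F:\mathbb R\to\mathbb R$. Put $e_t(z)=e^{tz-t^2/2}$, the density of $N(t,1)$ relative to $N(0,1)$. Let $\mathrm{aff}(F)$ be the distance from $F$ to the affine functions. Let $\mathrm{mix}(F)$ be its distance to the finite nonnegative combinations of the $e_t$. Define

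$$\psi_0(\tau)=\sup\{\mathrm{mix}(F):F\ge0,\ \|F\|=1,\ \mathrm{aff}(F)\le\tau\},$$

and let $\psi$ be the least concave majorant of $\psi_0$ on $[0,1]$.

### 3.3 Worst-case analysis

**Theorem 2.** *Fix $\tau\in(0,1)$ and $\delta>0$, and let $r\to\infty$. If $r^{1/2+\delta}\le\log k=o(r)$, then*

$$\mathrm{Err}(r,k,\tau)\longrightarrow\psi(\tau).$$

*If $\log k=o(\sqrt r)$, then $\liminf\mathrm{Err}\ge0.23$. If $(\log k)/r\to\infty$, then $\limsup\mathrm{Err}\le\tau$.*

**Theorem 3.** *Let $z_0$ be the median of $|G|$, let $\varphi$ be the standard normal density, and put $\kappa=z_0\varphi(z_0)=0.214\ldots$ As $\tau\to0$,*

$$\psi(\tau)=\frac{\kappa+o(1)}{\log(1/\tau)}.$$

For small $\tau$ the three regimes of Theorem 2 are therefore distinct.

The lower bounds also apply to mutual information. By Pinsker's inequality, any $k$-valued variable $Z$ coupled with $(X,X')\sim P$ satisfies $I(X;X'|Z)\ge\mathrm{err}_k(P)^2/2$.

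## 4 Example with Synthetic Dynamics

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$, and put $g(x,x')=\langle x,x'\rangle/\sqrt n$. Consider the transition law proportional to $(1+sg)_+$ relative to $\gamma_n\otimes\gamma_n$. It is a kernel of rank $r=n+1$ whose rare negative values have been set to zero.

The table gives its behavior as $n\to\infty$, by Lemma 5 and formula (11).

| $s$ | $\mathrm{tail}_r$ is at most | $\mathrm{err}_k$ for $k=e^{o(r)}$ is at least |
|---|---|---|
| $1/3$ | $1.3\times10^{-4}$ | $0.044$ |
| $1/4$ | $1.8\times10^{-6}$ | $0.025$ |
| $1/5$ | $1.1\times10^{-8}$ | $0.016$ |

The spectrum gives little warning of this obstruction. Both marginal densities of $(1+sg)_+$ are at least one, so $\sum_{l>r}\sigma_l^2\le\mathbb E(1+sg)_-^2$. For $s\le1$ the limit of the right side is at most $e^{-1/(2s^2)}$. Together with (1), this shows that the plateau still has order $1/\log(1/\tau)$ if $\tau$ bounds the right side of (1).

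## 5 Summary

For transitions within $\tau$ of rank $r$, subexponentially many meta-states guarantee error exactly $\psi(\tau)$ in the limit, and $\exp(r^{1/2+o(1)})$ of them already achieve it. These statements concern the population law. We give no estimator or efficient algorithm, and we do not determine the factor $r^{o(1)}$.

## References

Anonymous. Cell2State: Learning cell state representations from barcoded single-cell gene-expression transitions. Manuscript, n.d.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41(5), 2012.

A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *STOC*, 2014.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

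R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

A. Gál and R. Syed. Upper bounds on communication in terms of approximate rank. ECCC TR19-006, 2019.

M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147, 1990.

Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510, 2024.

H. Jiang, Y. T. Lee, and S. Vempala. A generalized central limit conjecture for convex bodies. In *Geometric Aspects of Functional Analysis*, 2020.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

A. Litvak, M. Rudelson, and N. Tomczak-Jaegermann. On approximation by projections of polytopes with few facets. *Israel Journal of Mathematics*, 203, 2014.

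S. Lovett. Communication is bounded by root of rank. *Journal of the ACM*, 63(1), 2016.

B. Sudakov and I. Tomon. Matrix discrepancy and the log-rank conjecture. arXiv:2311.18524, 2023.

A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2), 1975.

## A Background and Related Works

The scale $\sqrt r$ is familiar from the log-rank problem. Lovett (2016) and Sudakov & Tomon (2023) found constant submatrices of density $\exp(-\tilde O(\sqrt r))$ in Boolean matrices of rank $r$. Hunter et al. (2024) extended this to nonnegative integer matrices of bounded mean. These results use exact rank and discrete entries. For approximate rank, Gál & Syed (2019) gave classical protocols with $O(r)$ bits and quantum protocols with $O(\sqrt r\log r)$ qubits. Litvak et al. (2014) showed that approximating convex bodies by projections of polytopes can require exponentially many facets, which concerns exact nonnegative factorization.

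Central limit theorems for $\langle X,Y\rangle$ are known under geometric assumptions such as log-concavity (Jiang et al., 2020). De & Servedio (2014) decomposed polynomials in Gaussian variables into nearly Gaussian components. Theorem 1 allows arbitrary independent vectors and pays for this by conditioning.

Several ingredients of our proofs are borrowed. The random linear reweightings and the role of third moments come from stochastic localization (Eldan, 2013; 2020). The distance in Lemma 1 is that of Gelbrich (1990). The sampling step in Lemma 4 is the soft covering argument that originates with Wyner (1975). The first half of Lemma 5 adapts the entropy argument of Chakrabarti & Regev (2012). To our knowledge, the Gaussian partition, the plateau and its height are new.

## B Proof of Theorems

### B.1 Notation and conventions

Write $Y$ for $X'$. For upper bounds we may assume finite state spaces. Indeed, we can take the reference measures to be probabilities and average $P$ over a fine finite product partition. This changes $P$ arbitrarily little in $L^1$ and does not increase $\mathrm{tail}_r$. All spaces are finite in Lemmas 1–4.

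For a pair of distributions $\omega=(\mu,\nu)$, let $\omega[\cdot]$ and $\|\cdot\|_\omega$ be the mean and $L^2$ norm under $\mu\otimes\nu$. Every function has an orthogonal decomposition

$$f(x,y)=m+\rho(x)+\rho'(y)+f^\circ(x,y),$$

where $\rho,\rho'$ are centered and $f^\circ$ has zero row and column means. These parts depend on $\omega$.

Take the singular value decomposition $f^\circ=\sum_l\sigma_lu_l\otimes w_l$ with $\sigma_1\ge\sigma_2\ge\dots>0$, and set

$$S_\omega(f)=\sum_l\sigma_l,\qquad a_l=\sqrt{\sigma_l}\,u_l,\qquad b_l=\sqrt{\sigma_l}\,w_l,\qquad\Lambda=\mathrm{diag}(\sigma_l).$$

If $f$ has rank at most $r$, then $S_\omega(f)\le\sqrt r\,\mathrm{sd}_\omega(f)$.

Under another pair $\omega'\ll\omega$, the doubly centered part of $f$ is $\langle a-\mu'[a],b-\nu'[b]\rangle$. Hence $S_{\omega'}(f)\le\frac12(\mu'[|a|^2]+\nu'[|b|^2])$, and for a random pair $\omega'$,

$$\mathbb E\mu'=\mu,\quad\mathbb E\nu'=\nu\quad\Longrightarrow\quad\mathbb ES_{\omega'}(f)\le S_\omega(f).\tag{2}$$

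The measures $\mu'$ and $\nu'$ need not be independent here.

A *splitting* of $\omega$ is a finitely valued random pair $(\mu',\nu)$ with $\mathbb E\mu'=\mu$, or the same with the two sides exchanged. Its *cost* is $\mathbb E\,\mathrm{KL}(\mu'\|\mu)$. The *drop* of a functional is its expected decrease. Both $S$ and $\mathrm{sd}$ have nonnegative drop under every splitting.

Fix $\delta>0$, and put $\theta=r^{-\delta/3}$ and $\Phi_\omega=S_\omega(f)+\mathrm{sd}_\omega(f)$. We use two stability notions:

- $\omega$ is *steady* for $f$ if every splitting drops $S_\omega(f)$ by at most $\theta\cdot\text{cost}$.
- $\omega$ is *regular* for $f$ if $s=\mathrm{sd}_\omega(f)>0$ and every splitting drops $\Phi_\omega$ by at most $5\theta^2s\,(1+\text{cost})$.

We also use the strong functional representation lemma (Li & El Gamal, 2018). For finitely valued $(X,W)$, there is $R$ independent of $X$ such that $W$ is a function of $(X,R)$ and, in bits,

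$$H(W|R)\le I(X;W)+\log_2(I(X;W)+1)+4.$$

### B.2 Lemmas

We first relate the drop of $S$ to a distance. For $\mu'\ll\mu$, let $d(\mu')^2$ be the minimum of $\mathbb E|a-\hat a|^2$ over centered vectors $\hat a$ with covariance $\Lambda$, defined on $(\mathcal X,\mu')\times[0,1]$. Define $d(\nu')$ likewise using $b$, and put $D^2=d(\mu')^2+d(\nu')^2$.

**Lemma 1.** *For a splitting of $\mu$, the quantity $\mathbb E\,d(\mu')^2$ is twice the drop of $S_\omega(f)$.*

*Further, let $h=\sum_{l\in J}\epsilon_la_l\otimes b_l$ with signs $\epsilon_l$, and suppose $\sigma_l\le\sigma$ for $l\in J$. For every $\omega'\ll\omega$,*

$$S_{\omega'}(h)\ge\tfrac12\big(\mu'[|a_J|^2]+\nu'[|b_J|^2]\big)-D^2,\tag{3}$$

$$\|h^\circ\|_{\omega'}^2\ge\|h\|_\omega^2-3\|h\|_\omega\sqrt\sigma\,D-\sigma D^2.\tag{4}$$

*Proof.* Write $\hat a_l=\sqrt{\sigma_l}\,\hat u_l$, with the $\hat u_l$ centered and orthonormal. Under $(\mu',\nu)$, the operator with kernel $f^\circ$ maps $w_l$ to $\sqrt{\sigma_l}(a_l-\mu'[a_l])$ and vanishes on the orthogonal complement of the $w_l$. By polar decomposition, the maximum of $\mathbb E\langle a,\hat a\rangle$ is its trace norm. Thus

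$$d(\mu')^2=\mu'[|a|^2]+S_\omega(f)-2S_{(\mu',\nu)}(f).$$

Averaging proves the first claim.

Now take optimal $\hat a$ and $\hat b=(\sqrt{\sigma_l}\,\hat w_l)_l$ on independent spaces. For $l\in J$, put $\xi_l=\mathbb E[(a_J-\hat a_J)\hat u_l]\in\mathbb R^J$, and define $\xi_l'$ likewise. Bessel's inequality gives $\sum_l(|\xi_l|^2+|\xi_l'|^2)\le D^2$. Expanding $h$,

$$z_l:=\epsilon_l\,\mathbb E[h^\circ\hat u_l\hat w_l]\ge\sigma_l+\sqrt{\sigma_l}(\xi_{ll}+\xi'_{ll})-|\xi_l||\xi_l'|.$$

Inequality (3) follows from $S_{\omega'}(h)\ge\sum_Jz_l$ and the identity

$$2\sum_J\sqrt{\sigma_l}\,\xi_{ll}=\mu'[|a_J|^2]-\sum_J\sigma_l-\mathbb E|a_J-\hat a_J|^2.$$

Inequality (4) follows from $\|h^\circ\|^2_{\omega'}\ge\sum_Jz_l^2\ge\sum_J(2\sigma_lz_l-\sigma_l^2)$ and Cauchy–Schwarz. □

Next we show that steady pairs have small third moments.

**Lemma 2.** *If $\omega$ is steady for each of $f$, $f+h$ and $f-h$, then for an absolute constant $C$,*

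$$\big|\omega[f^\circ(h-\omega[h])^2]\big|\le C\theta\,(\mathrm{Var}_\omega f+\mathrm{Var}_\omega h).$$

*When $h=f$, steadiness for $f$ suffices.*

*Proof.* We first record three consequences of steadiness for $f$. Let $u$ be centered with $\mu[u^2]=1$. For small $\varepsilon$, split $\mu$ equally into $(1\pm\varepsilon u)\mu$. The cost is at most $\varepsilon^2$, so by Lemma 1 one of the two parts has $d^2\le2\theta\varepsilon^2$.

Comparing the means of $a$ and $\hat a$ on that part, with $u=u_1$, gives $\sigma_1\le2\theta$. Comparing a symmetric quadratic form $H$ gives

$$\varepsilon\,|\mu[u\,a^\top Ha]|\le2d\,(\operatorname{tr}H\Lambda H)^{1/2}+\|H\|_{\mathrm{op}}d^2.$$

Letting $\varepsilon\to0$ and optimizing $u$ yields

$$\mathrm{Var}_\mu(a^\top Ha)\le8\theta\operatorname{tr}H\Lambda H.\tag{5}$$

With $H=\Lambda$, this shows that $x\mapsto\nu[f^\circ(x,\cdot)^2]$ has standard deviation at most $4\theta\|f^\circ\|_\omega$.

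Let $T_{lij}=\mu[a_la_ia_j]$ and $H_l=(T_{lij})_{i,j\ge l}$. By (5),

$$\|H_l\|_F^2=\mu[a_l\,a^\top H_la]\le\sqrt{8\theta}\,\sigma_l\|H_l\|_F.$$

Since $T$ is symmetric, $\|T\|_F^2\le3\sum_l\|H_l\|_F^2\le24\theta\|f^\circ\|_\omega^2$. The same bounds hold for $b$. The number $\omega[(f^\circ)^3]$ is the inner product of the two tensors, so its absolute value is at most $24\theta\|f^\circ\|_\omega^2$.

Now write $h-\omega[h]=h^\circ+\rho+\rho'$. The quantity to be bounded is

$$\omega[f^\circ(h^\circ)^2]+2\omega[f^\circ h^\circ(\rho+\rho')]+2\omega[f^\circ\rho\rho'].$$

For the first term, use the third-moment bound and $6AB^2=(A+B)^3+(A-B)^3-2A^3$. For the second, use the standard deviation bound and $4AB=(A+B)^2-(A-B)^2$. For the third, use $\sigma_1\le2\theta$. When $h=f$, no polarization is needed. □

Regular rectangles can be reached cheaply.

**Lemma 3.** *Let $f$ have rank at most $r$. For every $\omega$ there is a partition into $\exp(O(\sqrt r\,\theta^{-2}\log r))$ rectangles with*

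$$\mathbb E[s_Z;\ \text{the conditional pair on }Z\text{ is not regular}]\le\mathrm{sd}_\omega(f)/(2r).$$

*Proof.* Assume $s_0=\mathrm{sd}_\omega(f)>0$. Consider binary trees in which each node cuts the rows or the columns of its rectangle into two nonempty parts. Choose a tree minimizing

$$\mathbb E\,\Phi_{\text{leaf}}+\tfrac14\theta^2s_0\,\mathbb E\,\text{depth}.$$

Comparison with the trivial tree gives $\mathbb E\,\text{depth}\le8\sqrt r\,\theta^{-2}$.

A splitting at a leaf consists of the posteriors of a message $W$ about, say, $X$, and its cost is $I(X;W)$. Represent $W$ as a function of $(X,R)$, and encode it by an optimal prefix code for each value of $R$. This gives a random tree of expected depth at most $5(1+\text{cost})$. Its leaves refine the splitting, so it drops $\Phi$ at least as much. By minimality, the splitting drops $\Phi$ by at most $\frac54\theta^2s_0(1+\text{cost})$. Hence every leaf with standard deviation at least $s_0/4$ is regular.

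Cut the tree at depth $\lceil128\sqrt r\,\theta^{-2}\rceil$. The newly created leaves have probability at most $1/16$. Since $\mathbb Es_Z^2\le s_0^2$, they contribute at most $s_0/4$ to $\mathbb Es_Z$. All irregular leaves together therefore contribute at most $s_0/2$. Repeat the construction on the irregular leaves, for $\lceil\log_2(2r)\rceil$ rounds in total. □

The main lemma describes $f$ on a regular pair.

**Lemma 4.** *Fix $\delta,\eta>0$ and a finite set $\mathcal T\subset\mathbb R$. There are $r_0$ and $C$ with the following property. Let $r\ge r_0$, let $f$ have rank at most $r$, and let $\omega_0$ be regular for $f$, with mean $m$ and standard deviation $s$. Then $(X,Y)\sim\omega_0$ can be realized as a function of $G\sim N(0,1)$ so that*

$$\mathbb E|f-m-sG|\le\eta s.$$

*Moreover, for each $t\in\mathcal T$ some $q_t$ of nonnegative rank at most $e^{C\sqrt r}$ satisfies $\mathbb E|q_t(X,Y)-e_t(G)|\le\eta$.*

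*Proof.* It suffices to treat an arbitrary sequence of instances with $r\to\infty$. Fix $t\in\mathbb R$. Unless stated otherwise, the $O$ and $o$ terms depend only on $\delta$ and $t$. Normalize to $m=0$ and $s=1$. The symbols $a,b,\sigma_l,D$ refer to $f$ at $\omega_0$ throughout.

*Step 1: separating scales.* If $\rho\ne0$, split according to the integer $\lfloor\rho/\|\rho\|_{\omega_0}\rfloor$. Its second moment is at most $4$, so the cost is $O(1)$. This splitting drops the variance by at least $\frac34\|\rho\|_{\omega_0}^2$, and hence drops $\mathrm{sd}$ by at least half as much. Regularity gives $\|\rho\|_{\omega_0}=O(\theta)$, and the same holds for $\rho'$.

Put $L=\lceil3/(2\delta)\rceil+1$. Let $J_i=\{l:\theta^i<\sigma_l\le\theta^{i-1}\}$ for $i<L$, and let $J_L$ contain the remaining indices. Define

$$f_i=\sum_{l\in J_i}a_l\otimes b_l,\qquad v_i=\sum_{l\in J_i}\sigma_l^2,\qquad S_i=\sum_{l\in J_1\cup\dots\cup J_i}\sigma_l.$$

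Then $\|f-\sum_if_i\|_{\omega_0}=o(1)$, $\sum_iv_i=1-o(1)$, and $S_i\le\min(\theta^{-i},\sqrt r)$.

Let $\mathcal G$ consist of the $f_i$ and the $f_i\pm f_j$ with $i\ne j$, and put $\Sigma_\omega=\sum_{h\in\mathcal G}S_\omega(h)$.

*Step 2: a random sequence of pairs.* Start at $\omega_0$ and run stages $i=1,\dots,L$, skipping empty $J_i$. Each stage has $N$ rounds, and we put $\varepsilon=t/N$. The integer $N$ is chosen after the instance and is as large as needed. Each round makes two moves.

*Settling.* Replace the current $\omega$ by a finitely valued random $\omega'$ that minimizes

$$\mathbb E\big[\Sigma_{\omega'}+\theta\,\mathrm{KL}(\mu'\otimes\nu'\,\|\,\mu\otimes\nu)\big]\quad\text{subject to}\quad\mathbb E\,\mu'\otimes\nu'=\mu\otimes\nu.$$

A minimizer exists by continuity, compactness and Carathéodory's theorem. Its expected divergence is at most $\theta^{-1}$ times the drop of $\Sigma$. Every outcome is steady for every $h\in\mathcal G$. Otherwise a further splitting would lower the objective, by (2) and the chain rule.

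*Tilting.* From the settled pair $\omega$, draw a uniform $l\in J_i$ and a uniform sign $\zeta$, and set

$$\mu'=\big[1+\zeta\sqrt{|\varepsilon||J_i|}\,(a_l-\mu[a_l])\big]\mu,\qquad\nu'=\big[1+\mathrm{sgn}(t)\,\zeta\sqrt{|\varepsilon||J_i|}\,(b_l-\nu[b_l])\big]\nu.$$

These are distributions when $N$ is large. With $f_i^\circ$ taken at $\omega$,

$$\mathbb E\,\mu'\otimes\nu'=(1+\varepsilon f_i^\circ)\,\mu\otimes\nu.\tag{6}$$

Both marginals are martingales under both moves.

*Step 3: the variance at the remaining scales persists.* At any time during stage $i$, let

$$\mathcal K=\mathbb E[\mathrm{KL}(\mu\|\mu_0)+\mathrm{KL}(\nu\|\nu_0)].$$

The current $\mu$ defines a splitting of $\omega_0$, and so does the current $\nu$. Regularity and Lemma 1 give $\mathbb ED^2\le10\theta^2(2+\mathcal K)$.

Conversely, the chain rule expresses $\mathcal K$ as a sum over moves. Bounding KL by $\chi^2$, the tilts contribute at most $2|t|S_i$. By (2), tilts do not increase $\mathbb E\Sigma$. The settling moves therefore contribute at most $\theta^{-1}(\Sigma_{\omega_0}-\mathbb E\Sigma_\omega)$, which by (3) is at most $\theta^{-1}|\mathcal G|\,\mathbb ED^2$.

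Thus $\mathcal K\le2|t|S_i+O(\theta)(2+\mathcal K)$, and so

$$\mathcal K=O(1+S_i),\qquad\theta^{i-1}\,\mathbb ED^2=O(\theta).\tag{7}$$

Applying (4) with $\sigma=\theta^{i-1}$, we obtain, uniformly during stage $i$,

$$\mathbb E\big(\|h\|_{\omega_0}^2-\|h^\circ\|_\omega^2\big)_+=o(1)\tag{8}$$

for $h=f_j$ with $j\ge i$, and for $h=f_i\pm f_j$ with $j>i$.

*Step 4: no new variance appears.* Start counters $c_1,\dots,c_L$ at zero. At each tilt of stage $i$, add $\varepsilon\Gamma_{ij}$ to $c_j$, where $\Gamma_{ij}=\omega[f_i^\circ f_j^\circ]$ is evaluated just before the tilt. Put

$$V_j=\mathbb E\,\omega[(f_j-c_j)^2].$$

Initially $V_j=v_j$, and settling does not change $V_j$. By (6), a tilt changes it by

$$\varepsilon\,\mathbb E\,\omega\big[f_i^\circ(f_j-\omega[f_j])^2\big]+O_f(\varepsilon^2),$$

because the counter cancels the term $2\varepsilon\Gamma_{ij}(\omega[f_j]-c_j)$. The last constant may depend on the instance but not on $N$. By Lemma 2, the main term is $O(\theta|\varepsilon|(V_i+V_j))$. Grönwall's inequality now gives $V_j\le v_j+o(1)$ at all times and for all $j$.

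By orthogonality,

$$V_j=\mathbb E\|f_j^\circ\|_\omega^2+\mathbb E\|f_j-f_j^\circ-c_j\|_\omega^2.$$

Comparing this with (8) shows that, during stage $i$ and for $j\ge i$,

$$\mathbb E\big|\|f_j^\circ\|_\omega^2-v_j\big|=o(1),\qquad\mathbb E\|f_j-f_j^\circ-c_j\|_\omega^2=o(1).$$

For $j>i$ we have

$$\pm2\Gamma_{ij}=\|f_i^\circ\pm f_j^\circ\|_\omega^2-\|f_i^\circ\|_\omega^2-\|f_j^\circ\|_\omega^2.$$

Using (8) with both signs gives $\mathbb E|\Gamma_{ij}|=o(1)$. Hence, after $n$ tilts of stage $i$, we have $\mathbb E|c_i-n\varepsilon v_i|=o(1)$, and therefore

$$\mathbb E\,\omega\big[|f_i^\circ-f_i+n\varepsilon v_i|\big]=o(1).\tag{9}$$

*Step 5: the mean density is exponential.* Let $\ell$ be the density of the current $\mu\otimes\nu$ relative to $\mu_0\otimes\nu_0$, and let $q=\mathbb E\ell$. By (6) and (9), a round replaces $q$ by

$$\big(1+\varepsilon(f_i-n\varepsilon v_i)\big)q+\varepsilon R,\qquad\text{where }\omega_0[|R|]=o(1)\text{ uniformly}.$$

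Fix $K$ and put $\Omega_K=\{\max_j|f_j|\le K\}$. On $\Omega_K$, every partial product of the multipliers is at most $e^{L|t|(K+|t|)}$ in absolute value. Solving the recursion, the final density satisfies

$$\omega_0\Big[\big|q-e_t\big(\textstyle\sum_jf_j\big)\big|;\,\Omega_K\Big]\longrightarrow0.\tag{10}$$

We also have $\mathbb E|\Gamma_{ij}|\le(V_i+V_j)/2$ at all times. Hence $\omega_0[q|f_j|]\le\sqrt{V_j}+\mathbb E|c_j|=O(1)$, and so $\omega_0[q;\Omega_K^c]=O(1/K)$. Finally, $\omega_0[q]=1$.

*Step 6: conclusion.* The laws of $(f_1,\dots,f_L)$ under $\omega_0$ are tight and do not depend on $t$. Let $U$ be the sum of the coordinates in a subsequential limit. Letting $K\to\infty$ through continuity points in (10) gives $\mathbb E\,e_t(U)=1$. This holds for every real $t$, so $U$ is standard normal.

Thus $f$ converges in law to $N(0,1)$. Use the quantile coupling: list the points $(x,y)$ in increasing order of $f$, and assign to them consecutive intervals of values of $G$. Since second moments are bounded, $\mathbb E|f-G|\to0$. By (10), $q-e_t(G)\to0$ in probability. Both terms are nonnegative with mean one, and $e_t(G)$ is a fixed integrable variable, so $\mathbb E|q-e_t(G)|\to0$.

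It remains to reduce the nonnegative rank. Average $k$ independent copies of the final product density $\ell$. Separating $\ell\le B$ from $\ell>B$, the expected $L^1(\omega_0)$ distance of this average from $q$ is at most

$$\sqrt{B/k}+\frac{2\,\mathbb E\,\omega_0[\ell\log_+\ell]}{\log B}\le\sqrt{B/k}+\frac{2(\mathcal K+1)}{\log B}.$$

By (7), $\mathcal K=O(\sqrt r)$. Take $B=\sqrt k$ and $k=\lfloor e^{C\sqrt r}\rfloor$ with $C$ large. □

The last lemma supplies the lower bounds. It uses $g$ and $\gamma_n$ from Section 4.

**Lemma 5.** *Let $F\ge0$ be measurable and bounded by a polynomial. If $\log k=o(n)$, then the density $F(g)$ relative to $\gamma_n\otimes\gamma_n$ satisfies $\mathrm{err}_k(F(g))\ge\mathrm{mix}(F)-o(1)$.*

*Proof.* We first show the following. If $\mu,\nu\le B\gamma_n$ are probability measures and $\log B=o(n)$, then the law of $g$ under $\mu\otimes\nu$ is uniformly within $o(1)$, in total variation, of a mixture of laws $N(t,1)$.

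Put $m=\lceil\sqrt{n(1+\log B)}\rceil=o(n)$. Draw $x\sim\mu$ and $y_1,\dots,y_m\sim\nu$ independently. Let $\xi_1,\dots,\xi_m$ be the coordinates of $x$ in the Gram–Schmidt basis of the $y_j$. Since $\mathrm{KL}(\mu\|\gamma_n)\le\log B$, the chain rule gives an index $j$ with

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi_j\mid\xi_{<j},y_1,\dots,y_m)\,\big\|\,N(0,1)\big)\le\frac{\log B}m=o(1).$$

Now $\langle x,y_j\rangle$ equals $\lambda\xi_j$ plus a function of the conditioning, where $\lambda$ is the distance from $y_j$ to the span of its predecessors. For a Gaussian $y_j$, the variable $\lambda^2$ would be $\chi^2_{n-j+1}$. Exponential concentration and $\nu\le B\gamma_n$ therefore give $\lambda^2/n\to1$ in probability. Pinsker's inequality proves the claim.

By truncation we may assume that $F$ is bounded. Let $Q=\sum_{z\le k}c_z\,\mu_z\otimes\nu_z$, with probability densities $\mu_z,\nu_z$. We may assume $\sum_zc_z=O(1)$, since otherwise $Q=0$ is a better approximation.

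Remove from $Q$ every $x$ at which some $\mu_z$ exceeds $kn$, and likewise every $y$. The removed set has reference measure at most $2/n$, so the error grows by $o(1)$. Then discard the components that retain less than $1/n$ of their mass, at a further cost of $o(1)$. The remaining components have normalized marginals at most $kn^2\gamma_n$.

Push both measures forward by $g$, which cannot increase their distance. By the claim, the image of the remaining $Q$ is within $o(1)$ of a nonnegative combination of laws $N(t,1)$. The image of $F(g)\,\gamma_n\otimes\gamma_n$ converges in total variation to $F\gamma_1$. □

### B.3 Proof of Theorem 1

*Proof.* Take the partition of Lemma 3. The logarithm of its size is $O(r^{1/2+2\delta/3}\log r)=o(r^{1/2+\delta})$. On a regular rectangle, Lemma 4 bounds the $W_1$ distance by $\eta s_Z$. On any other rectangle it is at most $2s_Z$. Averaging gives the result. □

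### B.4 Proof of Theorem 2

*Proof. Upper bound on the plateau.* If $F\ge0$ is supported in $[0,1]$, then $\mathrm{mix}(F)=\|F\|$, because every $N(t,1)$ gives this interval less than half its mass. So $\psi(1)=1$, and the concave function $\psi\le1$ is nondecreasing. Its supporting line at $\tau$ provides $\alpha,\beta\ge0$ with $\alpha+\beta\tau=\psi(\tau)$ and $\alpha+\beta\ge1$. By homogeneity,

$$\mathrm{mix}(F)\le\alpha\|F\|+\beta\,\mathrm{aff}(F)\qquad\text{for all }F\ge0.$$

Fix a small $\eta>0$. Let $M$ have rank at most $r$, with $\|P-M\|_1\le\tau+\eta$. Let $\mu,\nu$ be the normalized marginals of $P+|M|$, and put

$$f=\frac M{\mu\otimes\nu},\qquad F=\frac P{\mu\otimes\nu}.$$

Schur's test bounds the operator norm of $f$ by $4$, so $\mathrm{sd}(f)\le4\sqrt r$. Take the partition of Lemma 3. We approximate $F$ on each rectangle separately, with expectations conditional on that rectangle.

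On an irregular rectangle, use the better of the constants $0$ and $m_+$. The error is at most

$$\min(\mathbb EF,\mathbb E|F-m|)\le\alpha\,\mathbb EF+\beta\,\mathbb E|F-f|+\beta s.$$

For a regular rectangle, choose $K$ with $\mathbb E[1+|G|;|G|>K]\le\eta$. Apply Lemma 4 with an $\eta$-net $\mathcal T$ of $[-2K,2K]$. Then $F$ becomes a function of $G$. Put $A=m+sG$ and $F'=F\mathbf 1_{|G|\le K}$.

Choose a nonnegative combination $\phi$ of the $e_t$ with $\|F'-\phi\|\le\mathrm{mix}(F')+\eta\|F\|$. Then $\|\phi\|\le3\|F\|$. We modify $\phi$ in three ways:

1. Delete the terms with $|t|>2K$.
2. Round the remaining values of $t$ to $\mathcal T$.
3. Replace each $e_t$ by $q_t$.

Each operation raises the error by at most $\eta\|\phi\|$. For the first, deletion only helps on $|G|>K$, and the deleted terms have mass at most $\eta\|\phi\|$ on $|G|\le K$. For the second, $\|e_t-e_{t'}\|\le|t-t'|$.

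The resulting $q$ has nonnegative rank $e^{O(\sqrt r)}$. Using $\alpha+\beta\ge1$,

$$\begin{aligned}\mathbb E|F-q|&\le\|F-F'\|+\alpha\|F'\|+\beta\|F'-A\|+10\eta\|F\|\\&\le\alpha\|F\|+\beta\|F-A\|+2\beta\,\mathbb E[|A|;|G|>K]+10\eta\|F\|\\&\le\alpha\,\mathbb EF+\beta\,\mathbb E|F-f|+3\beta\eta(|m|+s)+10\eta\,\mathbb EF.\end{aligned}$$

Here $|m|+s\le5\,\mathbb E|f|$, since Lemma 4 gives $s/2\le\mathbb E|f-m|$ for small $\eta$.

Summing over the rectangles gives a model with $\exp(o(r^{1/2+\delta}))$ meta-states and error at most

$$\alpha+\beta\tau+O((1+\beta)\eta)+2\beta/\sqrt r.$$

Let $r\to\infty$ and then $\eta\to0$.

*Lower bound on the plateau.* The value of a concave majorant is a supremum over two-point mixtures, and $\psi$ is continuous at $\tau$. Also, $\mathrm{aff}$ and $\mathrm{mix}$ are $1$-Lipschitz. So for each $\eta>0$ there are bounded $F_1,F_2\ge0$ with

$$\|F_1\|+\|F_2\|=1,\qquad\mathrm{aff}(F_1)+\mathrm{aff}(F_2)<\tau,\qquad\mathrm{mix}(F_1)+\mathrm{mix}(F_2)>\psi(\tau)-\eta.$$

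Put $n=\lfloor r/2\rfloor-1$. On two disjoint copies of $\mathbb R^n$, take the block-diagonal density with blocks $F_1(g)$ and $F_2(g)$. Its mass tends to one, and we normalize it.

An affine function of $g$ has rank at most $n+1$. Moreover, $g$ converges to $G$ in total variation and has bounded second moment. Hence Assumption 1 holds for large $r$. Applying Lemma 5 to each diagonal block gives $\liminf\mathrm{Err}\ge\psi(\tau)-\eta$.

*Few meta-states.* Put $n=\lfloor\sqrt r\rfloor$ and $F(z)=z^2$. The density $g^2$ has mass one and rank at most $r$. We have $\mathbb E[G^2\cos2G]=-3e^{-2}$, whereas $|\mathbb E[\phi(G)\cos2G]|\le e^{-2}\|\phi\|$ for every nonnegative combination $\phi$ of the $e_t$. Since $\|\phi\|\le1+\|F-\phi\|$, it follows that $\mathrm{mix}(F)\ge2/(e^2+1)>0.23$. Apply Lemma 5.

*Many meta-states.* The $\ell_1$ unit sphere of the row space of $M$ has an $\eta$-net of size at most $(3/\eta)^r$. Round each normalized row of $M$ to this net and take positive parts. The result has nonnegative rank at most $(3/\eta)^r$ and lies within $\tau+O(\eta)$ of $P$. □

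### B.5 Proof of Theorem 3

*Proof.* The function $b(s)=\mathbb E(1+sG)_-$ is increasing for $s>0$, and $b(s)=\exp(-(1+o(1))/(2s^2))$ as $s\to0$.

*Upper bound.* Let $F\ge0$ have mass one and lie within $\tau$ of $m(1+sG)$. By symmetry we may take $s\ge0$. Then $|m-1|\le\tau$ and $m\,b(s)\le\tau$, so

$$s^2\le\frac{1+o(1)}{2\log(1/\tau)}.$$

Taylor expansion gives

$$\big\|(1-s^2z_0^2/2)e^{sG}-(1+sG)\big\|=\tfrac12s^2\,\mathbb E|G^2-z_0^2|+O(s^3)=2\kappa s^2+O(s^3).$$

Hence $\psi_0(\tau)\le(\kappa+o(1))/\log(1/\tau)$. It follows that for each $\eta>0$ there is $C_\eta$ with

$$\psi_0(\tau)\le\frac{\kappa+\eta}{\log(e^2/\tau)}+C_\eta\tau\qquad\text{on }[0,1].$$

The right side is concave, so it also bounds $\psi$.

*Lower bound.* Put $H(u)=2\,\mathbb P(|G+u|<z_0)-1$. This function is even and nonpositive, and $H(u)=-2\kappa u^2+O(u^4)$.

The test function $w(z)=\mathrm{sgn}(z_0-|z-s|)$ satisfies $\mathbb E[w(G)e_t(G)]=H(t-s)\le0$ for every $t$. Evaluating and differentiating at $t=0$ gives

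$$\mathbb E[w(G)(1+sG)]=H(s)-sH'(s).$$

Therefore $F(z)=(1+sz)_+/(1+b(s))$ has mass one, satisfies $\mathrm{aff}(F)\le b(s)$, and obeys

$$\mathrm{mix}(F)\ge\frac{H(s)-sH'(s)-b(s)}{1+b(s)}=2\kappa s^2+O(s^4).\tag{11}$$

Choosing $s$ with $b(s)=\tau$ completes the proof. □
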